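# Unit Costs Make Exact Dynamic Pricing of Vertically Differentiated Products Hard

Claude

*Autonomous unpublished manuscript*

Firms that sell graded, perishable inventories usually pay a cost on each sale or recover a salvage value on each unsold unit. For a single product, this amount can be normalized to zero. We ask whether it is equally harmless for a vertically differentiated assortment, whose cost-free version Akçay, Natarajan and Xu solved in polynomial time by aggregating inventories. It is not. Fix any continuously differentiable, efficiently computable cost function of quality, and let consumer sensitivities have time-varying, finitely supported distributions. Optimal prices can then be found in polynomial time if cost is proportional to quality, and finding them is PSPACE-hard in every other case. In the original model, with uniform sensitivities and time-varying arrival probabilities, one cost common to all products makes it NP-hard to compute the optimal profit or prices to a prescribed number of bits. These obstacles concern high precision. We give a polynomial-time approximation scheme when the ratio of highest to lowest quality is bounded, and also when cost per unit of quality does not increase with quality.

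*Key words:* dynamic pricing, vertical differentiation, salvage value, sequential stochastic assignment, computational complexity, approximation scheme

## 1. Introduction

A hotel pays to clean every room it sells, and a grower can send unsold fruit of any grade to a processor. Revenue management models usually leave such amounts out. With one product, it suffices to measure the price net of cost or salvage value (Gallego and van Ryzin 1994). Under multinomial logit demand, each cost can be absorbed into the product's rating.

Vertical differentiation offers no such device. In the $V$ model of Akçay et al. (2010), a consumer with sensitivity $\theta$ obtains utility $\theta q_j-p_j$ from a product of quality $q_j$ at price $p_j$. That paper shows that the price gap between adjacent products depends only on the total inventory at or above the better one. A dynamic program (DP) with exponentially many states thereby splits into one-dimensional problems. Netting out a cost $c_j$ adds a product-specific intercept to the utility, and this leaves the model.

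This paper asks which costs preserve the tractability of the $V$ model. We obtain three results.

First, we classify cost functions. Suppose the distribution of $\theta$ has finite support and may change over time. Among continuously differentiable, efficiently computable cost functions, the proportional ones give a polynomial-time problem and every other one gives a PSPACE-hard problem (Theorem 3). The hard cases include a constant cost and the quadratic cost that is standard in product line design.

Second, hardness does not require changing tastes. We keep the model of Akçay et al. (2010), with $\theta$ uniform on $[0,1]$ in every period, and add the same cost to every product. Computing the optimal profit or prices to a prescribed number of bits becomes NP-hard (Theorem 4 and Corollary 5).

Third, the firm can earn any fixed fraction less than one of the optimal profit in polynomial time under either of two conditions (Theorem 7). One is a bounded ratio of highest to lowest quality. The other is that cost per unit of quality does not increase with quality, as with a common cost.

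Section 2 reviews earlier work. Section 3 formulates the model and recalls the tractable case. Section 4 presents the hardness results, Section 5 gives the approximation scheme, and Section 6 concludes. Proofs follow the references.

## 2. Related Literature

We group the literature into exactly solvable models and work on complexity.

Derman et al. (1972) assign sequentially arriving jobs to workers when the reward is job value times worker quality. Their optimal thresholds do not depend on the qualities. Albright (1974) and Kennedy (1986) allow more general arrivals, and Gershkov and Moldovanu (2009) implement such policies with prices. Akçay et al. (2010) derive inventory aggregation and a polynomial algorithm for the $V$ model. Recent work continues to cite this as the tractable form of multi-product dynamic pricing (Su et al. 2026). Section 3 restates these ideas, together with those of Mussa and Rosen (1978) and Myerson (1981), and claims no novelty.

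The closest hardness result is due to Papadimitriou et al. (2024). They show that the optimal online policy for Bayesian bipartite matching is PSPACE-hard to approximate within some constant. Braverman et al. (2025) extend this to unweighted graphs and give a 0.678-approximation for weighted ones. Teng and Yang (2026) give further hardness results for online stochastic matching. For static pricing, Chawla et al. (2022) prove strong NP-hardness when consumers share a ranking of the products but have multi-dimensional valuations. Anari et al. (2019) give approximation schemes for online selection under certain laminar constraints.

The reduction of Papadimitriou et al. writes a formula into a compatibility graph. We borrow its use of two units per Boolean variable, but we have no graph to write into. One number describes each consumer, all consumers rank the products alike, and the reward matrix has rank at most two. Both the one-period problem and the problem with known demand are easy. We know of no earlier hardness result for this setting. We credit other borrowed techniques where we use them.

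## 3. Pricing for a Vertical Assortment with Unit Costs

### 3.1. Dynamic Programming Formulation

The firm has $x_j$ units of product $j$, with qualities $q_1>\dots>q_n>0$ and unit costs $c_j\ge0$. A salvage value $c_j$ on unsold units is equivalent, since it changes total profit by a constant.

Periods are indexed $t=T,\dots,1$. In period $t$, a consumer arrives with probability $\lambda_t$ and has private sensitivity $\theta\sim F_t$, independently across periods. She maximizes $\theta q_j-p_j$ over the products in stock and the no-purchase option $q_{n+1}=p_{n+1}=0$, breaking ties toward higher quality. The firm can withdraw a product by pricing it out of reach.

Let $\alpha_{jt}(p)$ denote the purchase probabilities, and write $\Delta_jV(x)=V(x)-V(x-e_j)$. The optimal expected profit satisfies $V_0=0$ and
$$
V_t(x)=V_{t-1}(x)+\lambda_t\max_p\sum_{j:x_j>0}\alpha_{jt}(p)\bigl(p_j-c_j-\Delta_jV_{t-1}(x)\bigr). \tag{1}
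$$
An extra unit can be ignored, so $\Delta_jV_t\ge0$.

Each $F_t$ is either uniform on $[0,1]$ or *finite*, meaning supported on finitely many nonnegative points. Data are rationals written in binary, and the periods are listed individually. We may assume $x_j\le T$, so the number of units $N=\sum_jx_j$ is polynomial in the input size.

### 3.2. Optimal Pricing in Terms of Virtual Values

For a distribution of $\theta$ and $s\in(0,1]$, let $\vartheta(s)=\max\{y:P(\theta\ge y)\ge s\}$. Put $R(s)=s\vartheta(s)$ and $R(0)=0$, and let $\bar R$ be the least concave majorant of $R$. The *virtual value* $\phi$ is the slope of $\bar R$ at a uniformly random point of $[0,1]$. For uniform $\theta$, it is uniform on $[-1,1]$.

**Lemma 1** (Mussa and Rosen; Myerson).

*(a) For any numbers $z_j$,*
$$
\max_p\sum_j\alpha_j(p)(p_j-z_j)=E\max\bigl\{0,\max_j(\phi q_j-z_j)\bigr\}.
$$
*Let $s_j$ be the probability that the maximizer on the right is among products $1,\dots,j$, with ties broken toward higher quality. It is optimal to withdraw the products with $s_j=0$ and otherwise set $p_j-p_{j+1}=(q_j-q_{j+1})\vartheta(s_j)$.*

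*(b) Every finite distribution of positive virtual values arises from an efficiently computable finite distribution of $\theta$.*

**Proof.** See Appendix EC.1.

Equation (1) therefore becomes
$$
V_t(x)=V_{t-1}(x)+\lambda_tE\max\Bigl\{0,\max_{j:x_j>0}\bigl[\phi_tq_j-c_j-\Delta_jV_{t-1}(x)\bigr]\Bigr\}. \tag{2}
$$
We call (2) the *assignment form*. It is the DP of a firm that observes $\phi_t$ and may sell one unit of any product $j$ in stock for the reward $\phi_tq_j-c_j$.

### 3.3. Proportional Costs

Suppose $c_j=aq_j$ for all $j$. Let $X_t=(\phi_t-a)^+$ if a consumer arrives, and $X_t=0$ otherwise. Set $\sigma_t(0)=\infty$, and for $k\ge1$ define $\sigma_0(k)=0$ and
$$
\sigma_t(k)=E\operatorname{median}\{\sigma_{t-1}(k),\,X_t,\,\sigma_{t-1}(k-1)\}. \tag{3}
$$
In words, we insert $X_t$ into the sorted list $\sigma_{t-1}$ and take expectations. List the qualities of the individual units as $r_1\ge\dots\ge r_N$, and let $r_{N+1}=0$ stand for no sale.

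**Lemma 2** (Derman, Lieberman and Ross). *With proportional costs, $V_t(x)=\sum_k\sigma_t(k)r_k$. If a sale of rank $k$ in period $t$ earns $X_tr_k$, choosing rank $k$ instead of rank $k+1$ changes the current reward plus continuation value by*
$$
(r_k-r_{k+1})\bigl(X_t-\sigma_{t-1}(k)\bigr). \tag{4}
$$

**Proof.** See Appendix EC.1.

Summation by parts gives
$$
V_t(x)=\sum_j(q_j-q_{j+1})\sum_{k\le x_1+\dots+x_j}\sigma_t(k),
$$
which exhibits the aggregate inventories of Akçay et al. (2010). For finite $F_t$, recursion (3) can be evaluated exactly in polynomial time. For uniform $F_t$, rounding errors in (3) at most add up, so accuracy $\varepsilon$ takes time polynomial in the input size and $\log(1/\varepsilon)$.

## 4. Pricing with Non-Proportional Costs

### 4.1. A Dichotomy for Cost Functions

Call $c:(0,\infty)\to[0,\infty)$ *admissible* if it is continuously differentiable and takes rational values, computable in polynomial time, at rational arguments. Nonnegative polynomials with rational coefficients are examples.

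**Theorem 3.** *Fix an admissible $c$. Consider the problem of finding an optimal price vector for period $T$, given an instance with finite distributions $F_t$ and costs $c_j=c(q_j)$.*

*(a) If $c(q)/q$ is constant, the problem is solvable in polynomial time.*

*(b) Otherwise, it is solvable in polynomial space and is PSPACE-hard. Hardness holds with one unit of each product and with all qualities in a fixed compact subinterval of $(0,\infty)$.*

**Proof.** See Appendix EC.2.

Two periods are enough to see what a common cost $c$ does. Let $r>r'$ be the two best qualities in stock. Suppose the last consumer arrives with probability $\pi$ and has a virtual value $\nu$ at which every unit is profitable. A consumer one period earlier, with $\phi>\pi\nu$, is worth serving exactly when
$$
(\phi-\pi\nu)\,r+\pi\nu\,r'\ge c .
$$
For $c=0$ this always holds. For $c>0$ it tests two qualities jointly. Earlier sales can leave any two units at the top, so the test can link any two parts of the assortment.

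These links all have the same sign: a better $r$ makes a better $r'$ more valuable. The proof first shows that sequential decisions with links of one sign can already evaluate a quantified Boolean formula. It then builds the links near any quality at which $c(q)/q$ has nonzero slope.

### 4.2. Uniform Sensitivities and a Common Cost

Theorem 3 tailors the distribution of $\theta$ to each period. The next result removes that freedom.

**Theorem 4.** *Let $\theta$ be uniform on $[0,1]$ in every period, and let each product have one unit and cost $c_j=1$. Given the qualities, the arrival probabilities and a tolerance $\varepsilon>0$ in binary, computing $V_T(x)$ within $\varepsilon$ is NP-hard under polynomial-time Turing reductions. Two distinct values of $\lambda_t$ suffice.*

**Proof.** See Appendix EC.3.

The optimal profit is a piecewise smooth function of the cost. Its second derivative jumps when, in some future state, the firm becomes indifferent about offering one more product. We arrange for these jumps to sit at subset sums of given integers. Four evaluations of $V_T$ then reveal whether a jump lies at the target. Dyer and Frieze (1988) similarly extract knapsack information from a piecewise polynomial volume.

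**Corollary 5.** *In the setting of Theorem 4, finding a price vector within $\varepsilon$ of an optimal one for period $T$ is also NP-hard under polynomial-time Turing reductions.*

**Proof.** Let $s_j$ be the probability that an arriving consumer buys one of products $1,\dots,j$. The objective in (1) is a linear form in $s$ minus $\sum_j(q_j-q_{j+1})s_j^2$. At an optimum only positive virtual values are served, so $s_n\le1/2$ and $s$ can be scaled up or down. Stationarity under scaling gives
$$
V_t(x)-V_{t-1}(x)=\lambda_t\sum_j(q_j-q_{j+1})s_j^2 .
$$
The shares are Lipschitz in the prices, with constant $2/\min_j(q_j-q_{j+1})$. Accurate prices at inventory $x$ for the horizons $1,\dots,T$ therefore give an accurate value of $V_T(x)$. ∎

Both reductions use numbers with polynomially many bits and exploit very small profit differences. They rule out an exact polynomial algorithm under the usual complexity assumptions. They do not rule out a fully polynomial approximation scheme.

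## 5. An Efficient Approximation Algorithm

Write the reward in (2) as $q_j(\phi-a_j)$, where $a_j=c_j/q_j$. Rounding $q_j$ while holding $a_j$ fixed changes every reward by a small factor, however thin the margin. Units with the same rounded quality can then be sold in a fixed order. To handle a wide range of qualities, we use the shifting technique of Hochbaum and Maass (1985).

Fix $\varepsilon=1/k$ for an integer $k\ge2$. We say that *average cost is non-increasing* if $a_1\le\dots\le a_n$.

**Algorithm 6 (Approximate Pricing with Unit Costs)**

**Step 1.** Round each $q_j$ down to a power $\tilde q_j$ of $1+\varepsilon$. Each power defines a *class*.

**Step 2.** If average cost is non-increasing, group consecutive powers into *bands* of $\lceil\log_{1+\varepsilon}k\rceil$ classes. For each residue modulo $k$, delete the bands whose index has that residue, and call each remaining run of $k-1$ bands a *block*. For other costs, put all products in one block.

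**Step 3.** For each block $\beta$, let $W^\beta_t$ solve (2) for the products of $\beta$ alone, with rewards $\tilde q_j(\phi-a_j)$. Let $H_t=\sum_\beta W_t^\beta$. Keep the residue that maximizes $H_T$ at the initial inventory.

**Step 4.** In period $t$ with inventory $x$, post the prices of Lemma 1 for $z_j=c_j+(1-\varepsilon)\Delta_jH_{t-1}(x)$.

**Theorem 7.** *Algorithm 6 earns at least $(1-3\varepsilon)V_T(x)$ in expectation. Up to a factor polynomial in the input size and $1/\varepsilon$, it uses*

*(a) $(N+1)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ arithmetic operations if average cost is non-increasing;*

*(b) $(N+1)^{O(\varepsilon^{-1}\log(2q_1/q_n))}$ arithmetic operations otherwise.*

**Proof.** See Appendix EC.4.

Each block plans as if it could serve every consumer. When several blocks want the same consumer, she is worth far more to the highest of them, so little is lost. The distributions $F_t$ may vary over time, and the scheme is polynomial on the hard instances of both Theorems 3 and 4.

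## 6. Conclusions

Our results have the following implications.

(1) A cost or salvage value cannot be normalized away in a vertical assortment. Even a common one changes the complexity of exact pricing.

(2) Agreement among consumers on a quality ranking does not by itself make the problem tractable. With time-varying finite distributions, proportional costs are the only admissible ones that allow an exact polynomial algorithm, unless P = PSPACE.

(3) Near-optimal prices remain computable in polynomial time, for each fixed accuracy, when the quality ratio is bounded or average cost is non-increasing.

Three questions remain open. Is there a fully polynomial approximation scheme? Is there a polynomial scheme for arbitrary costs over an unbounded quality range? Is the uniform model with a common cost PSPACE-hard?

## References

Akçay, Y., H. P. Natarajan, S. H. Xu. 2010. Joint dynamic pricing of multiple perishable products under consumer choice. *Management Sci.* 56(8) 1345–1361.

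Albright, S. C. 1974. Optimal sequential assignments with random arrival times. *Management Sci.* 21(1) 60–67.

Anari, N., R. Niazadeh, A. Saberi, A. Shameli. 2019. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. *Proc. ACM EC*.

Braverman, M., M. Derakhshan, T. Pollner, A. Saberi, D. Wajc. 2025. New philosopher inequalities for online Bayesian matching, via pivotal sampling. *Proc. SODA*. arXiv:2407.15285.

Chawla, S., R. Rezvan, Y. Teng, C. Tzamos. 2022. Pricing ordered items. *Proc. STOC*. arXiv:2106.04704.

Derman, C., G. J. Lieberman, S. M. Ross. 1972. A sequential stochastic assignment problem. *Management Sci.* 18(7) 349–355.

Dyer, M. E., A. M. Frieze. 1988. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.* 17(5) 967–974.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* 40(8) 999–1020.

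Gershkov, A., B. Moldovanu. 2009. Dynamic revenue maximization with heterogeneous objects: A mechanism design approach. *Amer. Econom. J.: Microeconomics* 1(2) 168–198.

Goldschlager, L. M., R. A. Shaw, J. Staples. 1982. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.* 21 105–111.

Hochbaum, D. S., W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1) 130–136.

Karp, R. M. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*. Plenum, 85–103.

Kennedy, D. P. 1986. Optimal sequential assignment. *Math. Oper. Res.* 11(4) 619–626.

Mussa, M., S. Rosen. 1978. Monopoly and product quality. *J. Econom. Theory* 18(2) 301–317.

Myerson, R. B. 1981. Optimal auction design. *Math. Oper. Res.* 6(1) 58–73.

Papadimitriou, C., T. Pollner, A. Saberi, D. Wajc. 2024. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *Math. Oper. Res.* arXiv:2102.10261.

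Stockmeyer, L. J., A. R. Meyer. 1973. Word problems requiring exponential time. *Proc. STOC*, 1–9.

Su, Y., A. Désir, A. Parmentier. 2026. Scalable dynamic pricing of substitutable products through structure-guided policy learning. arXiv:2609.24605.

Teng, Y., Z. Yang. 2026. Computational hardness of online stochastic matching. arXiv:2611.23157.

# Proofs of Statements

Notation introduced in an appendix is local to it.

## EC.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) Under any prices, the quality chosen is non-decreasing in $\theta$. Let $s_j$ be the probability of buying one of products $1,\dots,j$, and discard the products that sell with probability zero. If $i<j$ are consecutive remaining options, counting no purchase, then type $\vartheta(s_i)$ weakly prefers $i$ to $j$. Hence $p_i-p_j\le(q_i-q_j)\vartheta(s_i)$.

By summation by parts, revenue is at most
$$
\sum_j(q_j-q_{j+1})R(s_j)\le\sum_j(q_j-q_{j+1})\bar R(s_j)=\sum_jq_j\int_{s_{j-1}}^{s_j}\bar R'(s)\,ds,
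$$
where $s_0=0$. Subtracting $\sum_jz_j(s_j-s_{j-1})$ proves the upper bound.

Conversely, the pointwise maximizer is a monotone function of $\phi$. None of its cumulative shares lies inside an interval on which $\bar R$ is linear. Each positive share therefore satisfies $R(s_j)=\bar R(s_j)$ and $P(\theta\ge\vartheta(s_j))=s_j$. The stated prices induce these shares and attain the bound.

(b) Given values $\phi^1>\dots>\phi^k>0$, assign the probability of $\phi^i$ to $\theta^i=E[\phi\mid\phi\ge\phi^i]$. Then $\bar R$ is piecewise linear with slopes $\phi^i$. ∎

**Proof of Lemma 2.** A sale with $\phi_t<a$ is never useful, so we may take the reward to be $X_tr_k$. By induction, choosing rank $k$ yields
$$
X_tr_k+\sum_{l<k}\sigma_{t-1}(l)r_l+\sum_{k\le l<N}\sigma_{t-1}(l)r_{l+1}.
$$
This gives (4). Since $\sigma_{t-1}$ is non-increasing, the best rank is the position of $X_t$ in the sorted list. Taking expectations gives (3). ∎

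## EC.2. Proof of Theorem 3

Part (a) follows from Lemmas 1 and 2. For finite distributions, the values in (2) are rationals with polynomially many bits, so depth-first evaluation uses polynomial space. It remains to prove hardness.

In a *bit problem*, bits $\xi_1,\dots,\xi_m$ are set in order. Each is either a *chance* bit, set by an independent fair coin, or a *decision* bit, chosen with knowledge of the earlier bits. The goal is to maximize the expectation of
$$
Q(\xi)=\sum_{i<j}J_{ij}\xi_i\xi_j+\sum_{i\text{ decision}}g_i\xi_i ,
$$
where the coefficients are rational and all $J_{ij}\ge0$.

**Lemma EC1.** *It is PSPACE-hard to find the optimal value of an initial decision bit $\xi_1$, even when that value is unique.*

**Proof.** We reduce from deciding a quantified 3-CNF formula with $M$ variables and $M'$ clauses (Stockmeyer and Meyer 1973). Geometric weights will force the decisions to act as monotone gates, in the spirit of Goldschlager et al. (1982).

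Represent variable $k$ by a chance bit $u_k$, and its negation by a separate chance bit $\bar u_k$. The time order is
$$
y_0,\;u_1,\bar u_1,y_1,\;\dots,\;u_M,\bar u_M,y_M,\;z_1,\dots,z_{M'},\;y_{M+1},
$$
where the $y$'s and $z$'s are decisions. Let $t_k=3/8$ if variable $k$ is existential and $t_k=5/8$ if it is universal. Let $t_{M+1}=1/2$. Give each decision a score:
$$
\begin{aligned}
\ell(z_i)&=(\text{sum of the bits of the literals in clause }i)-\tfrac12,\\
\ell(y_{M+1})&=z_1+\dots+z_{M'}-M'+\tfrac12,\\
\ell(y_k)&=u_k+\bar u_k-1+y_{k+1}-t_{k+1}\qquad(1\le k\le M),\\
\ell(y_0)&=y_1-t_1 .
\end{aligned}
$$
All scores are at most $M'+3$ in absolute value. List the decisions by decreasing priority as $z_1,\dots,z_{M'},y_{M+1},y_M,\dots,y_0$. The $i$th decision $d$ in this list contributes $G^{-i}d\,\ell(d)$ to $Q$, where $G=16(M'+3)+2$. This payoff has the required form.

We show by backward induction in time that, after every history, the unique optimal choice is $d=1$ if the conditional expectation of $\ell(d)$ is positive, and $d=0$ otherwise. We also show that this expectation is at least $1/8$ in absolute value.

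For $z_i$ and $y_{M+1}$, the score is a half-integer known at the time of the decision. The rule makes $z_i$ evaluate its clause and $y_{M+1}$ take the conjunction of the $z_i$.

When $y_k$ is chosen with $k\le M$, the induction hypothesis makes all later decisions functions of the chance bits alone. For $k=M$, the value of $y_{M+1}$ is then already determined. For $k<M$, we use the following consequence of the rule, valid for $1\le l\le M$. Because $|Ey_{l+1}-t_{l+1}|<1$, we have $y_l=1$ if $u_l=\bar u_l=1$, and $y_l=0$ if $u_l=\bar u_l=0$. Therefore
$$
E[y_{k+1}\mid\text{history}]=\tfrac14\bigl(1+y_{k+1}^{10}+y_{k+1}^{01}\bigr)\in\{\tfrac14,\tfrac12,\tfrac34\}, \tag{EC.1}
$$
where the superscript gives $(u_{k+1},\bar u_{k+1})$. The margin of $1/8$ follows in every case.

Now compare $d=1$ with $d=0$. Terms of higher priority are unaffected: they are already fixed if $d$ is $z_i$ or $y_{M+1}$, and they depend only on chance bits otherwise. The expectation of the term of $d$ changes by at least $G^{-i}/8$, in the direction of the expected score. Terms of lower priority change in total by at most $2(M'+3)G^{-i}/(G-1)<G^{-i}/8$. This completes the induction.

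Consider histories with $\bar u_l=1-u_l$ for all $l\le k$. By (EC.1) and the choice of $t_{k+1}$, downward induction on $k$ shows that $y_k$ is the truth value of the formula with its first $k$ variables set to $u_1,\dots,u_k$. In particular, $y_0$ decides the formula. ∎

We now embed a bit problem in the assignment form. All virtual values will be positive, so Lemma 1(b) turns the result into a pricing instance.

**Step 1: Constants that depend only on $c$.** Let $a(q)=c(q)/q$, and choose a rational $q_0$ with $a'(q_0)\ne0$. Then $a(q_0)>0$, because $a\ge0$. Put
$$
\psi=a(q_0)-c'(q_0)=-q_0a'(q_0),\qquad s=\operatorname{sign}\psi .
$$
Choose a rational $\nu>a(q_0)$ such that $\nu-c'(q_0)$ has sign $s$. Choose a rational $\pi\in(0,1)$ so small that $B(q)=\pi(\nu q-c(q))$ satisfies $0<B'(q_0)/\psi<1/3$. Define
$$
f(r,r')=\frac{c(r)+B(r)-B(r')}{r}.
$$
At $(q_0,q_0)$ we have $f=a(q_0)$, $\partial_1f=(B'-\psi)/q_0$ and $\partial_2f=-B'/q_0$. By continuity, there are rationals $0<\eta<q_0/2$ and $0<k_1<k_2<k_3$ such that, with $I=[q_0-\eta,q_0+\eta]$:

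(i) $B>0$ on $I$, and $f>0$ on $I^2$.

(ii) $k_1\le-s\,\partial_2f\le k_2\le-s\,\partial_1f\le k_3$ on $I^2$. In particular, $sB$ is increasing.

(iii) For each $\phi\in f(I^2)$, the function $s\,(\phi q-c(q)-B(q))$ is increasing on $I$.

**Step 2: Products.** For each bit $i$, create a pair of units with qualities
$$
r_i^0=q_0+s\eta8^{-i},\qquad r_i^1=r_i^0+sh,\qquad\text{where } h=\frac{k_1\eta8^{-m}}{8k_3}.
$$
These lie in $I$, and they differ from one another and from zero by at least $h$.

The numbers $f(r_i^0,r_j^0)$ for $i<j$ are at least $k_1\eta8^{-m}$ apart. For equal first indices, this is immediate from (ii). For $i<i'$, (ii) gives
$$
f(r_{i'}^0,r_{j'}^0)-f(r_i^0,r_j^0)\ge k_2\eta\bigl(8^{-i}-8^{-i'}-8^{-j'}\bigr)\ge k_1\eta8^{-m}.
$$
Changing the superscripts moves $f$ by at most $2k_3h=k_1\eta8^{-m}/4$. Hence the four values belonging to $(i,j)$ span an interval $I_{ij}$, and these intervals are disjoint.

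**Step 3: The last two periods.** In period 1, a consumer with virtual value $\nu$ arrives with probability $\pi$. In period 2, for each $i<j$, a consumer with virtual value $\phi_{ij}=f(r_i^1,r_j^0)$ arrives with probability $\pi_{ij}$, chosen below.

Suppose at least two units remain. Let $r$ and $r'$ be the first two in decreasing order of $sq$; we call them the *leading* units. By (i) and (ii), $V_1=B(r)$. Selling $r$ in period 2 gains
$$
\phi r-c(r)-B(r)+B(r')=r\bigl(\phi-f(r,r')\bigr). \tag{EC.2}
$$
Selling any other unit $r''$ gains $[\phi r''-c(r'')-B(r'')]+B(r'')$, which is no larger by (ii) and (iii). Thus
$$
V_2=B(r)+\sum_{i<j}\pi_{ij}\bigl[r\bigl(\phi_{ij}-f(r,r')\bigr)\bigr]^+ .
$$

Consider the positive part for $(i,j)$ when the leading units are $r_{i'}^{\xi_{i'}}$ and $r_{j'}^{\xi_{j'}}$.

- If $(i',j')\ne(i,j)$, then $\phi_{ij}\notin I_{i'j'}$. The positive part is either always zero or always equal to (EC.2). In both cases it is affine in the two bits.
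- If $(i',j')=(i,j)$, then (ii) gives $f(r_i^0,r_j^0)\ge f(r_i^0,r_j^1)\ge\phi_{ij}>f(r_i^1,r_j^1)$. The positive part equals $\beta_j\xi_i\xi_j$, where $\beta_j=B(r_j^1)-B(r_j^0)>0$.

Now start from the units $r_1^{\xi_1},\dots,r_m^{\xi_m}$ and delete each independently with probability $1/2$. Indices $i<j$ lead with probability $2^{-j}$. If at most one unit remains, the value depends on at most one bit and so is affine. Hence
$$
E[V_2\mid\xi]=\sum_{i<j}2^{-j}\pi_{ij}\beta_j\,\xi_i\xi_j+A(\xi), \tag{EC.3}
$$
where $A$ is affine and computable in polynomial time. Set $\pi_{ij}=\epsilon2^jJ_{ij}/\beta_j$, with a rational $\epsilon>0$ small enough that these probabilities sum to at most one.

**Step 4: The first $2m$ periods.** Let $\omega_k=\Theta4^{-k}$, with $\Theta$ chosen below. Let $k(i)$ be the rank of pair $i$ among the pairs in decreasing order of quality.

The season opens with $m$ *setting* periods, one for each bit in order. A consumer arrives in each of them.

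- For a decision bit $i$, her virtual value is $\omega_{k(i)}+b_i$, with $b_i$ chosen below. The *intended* action is to sell either unit of pair $i$.
- For a chance bit $i$, her virtual value is $\frac54\omega_{k(i)}$ or $\frac34\omega_{k(i)}$, with equal probability. The intended action is to sell the better or the worse unit of pair $i$, respectively.

Next come $m$ *thinning* periods, for $k=m,\dots,1$ in that order. In each, a consumer with virtual value $2\omega_k$ arrives with probability $1/2$. The intended action is to sell her the remaining unit of the pair with rank $k$.

Under intended play, define $\xi_i$ by letting $r_i^{\xi_i}$ be the unit left after setting period $i$. Chance bits are then fair coins, and the thinning periods perform the deletions of Step 3.

For a decision bit, the expected profit from pair $i$ in these $2m$ periods is
$$
\omega_{k(i)}(r_i^0+r_i^1)+b_ir_i^{1-\xi_i}-c(r_i^{1-\xi_i})-\tfrac12c(r_i^{\xi_i}).
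$$
This is affine in $\xi_i$. Its slope is $-shb_i$ plus a known number that does not involve $\Theta$. Choose $b_i$ so that this slope and the coefficient of $\xi_i$ in $A$ add up to $\epsilon g_i$. The corresponding expected terms for chance bits do not depend on the decisions. By (EC.3), intended play earns $\epsilon\,EQ(\xi)$ plus a constant.

**Step 5: Optimal play is intended play.** Consider a reference problem with zero costs, all $b_i=0$, and no rewards in the last two periods. Lemma 2 applies to it, and we compute its lists backward in time.

In thinning period $k$, the continuation list is $(\omega_1,\dots,\omega_{k-1},0,\dots)$. Since $0<2\omega_k<\omega_{k-1}$, the consumer receives rank $k$, and the list gains the entry $\omega_k$.

In setting period $i$, the continuation list has one entry $\omega_{k(j)}$ for each $j\le i$. It has two entries in $[\frac78\omega_{k(j)},\frac98\omega_{k(j)}]$ for each $j>i$. The consumer's value is inserted next to $\omega_{k(i)}$, which preserves this description. The two positions concerned are the ranks of the two units of pair $i$.

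By (4), after any history of intended actions, the intended actions are optimal in the reference problem. Every other action, including no sale, loses at least $h\omega_m/4$.

Under any policy and from any state, the total rewards in the true and reference problems differ by at most a computable number $C$ that does not depend on $\Theta$. The optimal values of each action therefore also differ by at most $C$. Choose $\Theta$ so that $h\omega_m/4>2C$ and $\omega_m>\max_i|b_i|$. Then all virtual values are positive, and optimal play in the true problem is intended play.

The first consumer's type is deterministic. Every optimal price vector therefore sells her $r_1^{1-\xi_1}$, where $\xi_1$ is the unique optimal first bit. The construction takes polynomial time, so Lemma EC1 completes the proof. ∎

## EC.3. Proof of Theorem 4

We reduce from Subset Sum (Karp 1972). The input consists of positive integers $A_1,\dots,A_m$, with $m\ge2$, and a positive target $A_0\le\sum_{i\ge1}A_i$.

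We build four instances with a common cost $c=c_0+\delta\kappa$, differing only in $\kappa$. Each has $5m$ units with qualities $1+\delta b$, where the *labels* $b$ are distinct nonnegative integers. Dividing the qualities and the cost by $c$ makes the cost equal to 1 and rescales the value.

The small number $\delta>0$ is chosen last. The symbol $\Gamma$ denotes a bound $2^{P}$, where $P$ is a fixed polynomial in the size of the Subset Sum input. It may grow from line to line but never depends on $\delta$. We write $O(\delta^k)$ for a quantity bounded by $\Gamma\delta^k$, uniformly over inventory states. The labels and $|\kappa|$ will be at most $\Gamma$.

**Step 1: Arrival probabilities.** Let $T=4m$ and $L=m-1$, and put
$$
\gamma=2^{-8m^2},\qquad \pi=\frac{\gamma}{2m},\qquad \beta=1-(1-\pi)^L,\qquad c_0=\frac{\beta}{2-\beta}\le\frac\gamma2 .
$$
Set $\lambda_t=\bar\lambda=2\pi/(1-c_0)$ for $t\le L$, and $\lambda_t=1$ for $t\ge m$.

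Define $\sigma_t$ by (3), with $X_t=\phi_t$ if a consumer with $\phi_t>c_0$ arrives and $X_t=0$ otherwise. Since $X_t\le1$, we may put $\sigma_t(0)=1$. Let $d_t(k)=\sigma_t(k)-\sigma_t(k+1)$.

For $t\le L$ and $k\ge1$, induction gives
$$
\sigma_t(k)=\tfrac12(1+c_0)\,P\{\mathrm{Bin}(t,\pi)\ge k\}.
$$
Indeed, this expression has $\sigma_t(1)$ increasing to $\sigma_L(1)=c_0$, so each nonzero $X_t$ enters at the top of the list.

For $t\ge m$, the events $X_t=0$ and $X_t\ge\sigma_{t-1}(1)$ give, respectively,
$$
d_t(k)\ge\tfrac12d_{t-1}(k)\quad(k\ge0),\qquad d_t(k)\ge\tfrac12d_{t-1}(0)\,d_{t-1}(k-1)\quad(k\ge2).
$$
Also $d_L(0)\ge1/2$ and $d_m(1)\ge E(X_m-c_0)^+\ge1/16$. It follows that
$$
d_{L+i}(k)\ge2^{-2-i-k(k+1)/2}\ge\gamma\qquad(0\le k\le i\le3m).
$$
For $1\le i\le3m$, we therefore have $\sigma_{L+i}(i)\ge c_0+\gamma/2$. On the other hand, (3) gives
$$
\sigma_{L+i}(i+1)\le\sigma_m(2)\le c_0-d_L(1)/2 .
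$$

Let $K_t=\max\{1,t-m+1\}$. We have shown that, for every $t\ne m$,
$$
1>\sigma_{t-1}(1)>\dots>\sigma_{t-1}(K_t-1)>c_0>\sigma_{t-1}(K_t), \tag{EC.4}
$$
with every gap at least $1/\Gamma$. In period $m$ there is a single tie: $\sigma_L(1)=c_0\ge\sigma_L(2)+1/\Gamma$.

**Step 2: A smooth recursion.** At the start of period $t$, the stock $S$ has at least $m+t$ units. For such sets, define $U_t$ by
$$
V_t(S)=\tfrac14(1-c)^2\sum_{i\le t}\lambda_i+\delta\,U_t(S).
$$
Let $b_1>b_2>\cdots$ be the labels in $S$, and put
$$
D_k=U_{t-1}(S)-U_{t-1}(S\setminus b_k),\qquad \tau_k=\frac{D_k-D_{k+1}}{b_k-b_{k+1}},\qquad \rho_k=\frac{c+\delta D_k}{1+\delta b_k}.
$$
In (2), the gain from selling rank $k$ is the line $(1+\delta b_k)(\phi-\rho_k)$. Line $k$ exceeds line $k+1$ by $\delta(b_k-b_{k+1})(\phi-\tau_k)$.

Suppose that
$$
1\ge\tau_1\ge\dots\ge\tau_{K-1}\ge\rho_K\ge0,\qquad \tau_k\le\rho_K\ \text{ for all }k\ge K. \tag{EC.5}
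$$
Then only ranks $1,\dots,K$ are sold. Integrating the upper envelope against the density $1/2$ of $\phi$ gives
$$
U_t(S)=U_{t-1}(S)+\frac{\lambda_t}{4}\Bigl[(1-c^2)b_K-2(1-c)D_K+\sum_{k<K}(b_k-b_{k+1})(1-\tau_k)^2+\frac{\delta\,(cb_K-D_K)^2}{1+\delta b_K}\Bigr]. \tag{EC.6}
$$

Let $\Phi_t(c,\delta,U_{t-1})$ be the right side with $K=K_t$. Define $\tilde U_0=0$ and $\tilde U_t=\Phi_t(c,\delta,\tilde U_{t-1})$, whether or not (EC.5) holds.

At the *base point* $(c,\delta)=(c_0,0)$ we have $\tilde U_t(S)=\sum_k\sigma_t(k)b_k$. To see this, note that inductively $\tau_k=\sigma_{t-1}(k)$. By Step 1, the increment in (EC.6) then equals $\frac{\lambda_t}{2}\int_{c_0}^1\max_k(\phi b_k-D_k)\,d\phi$. This is the sorted insertion of Lemma 2.

The map $\Phi_t$ is a quadratic polynomial in $(c,U)$, and each of its coordinates has polynomially many terms. Labels differ by at least one, so its coefficients are holomorphic in $\delta$ and bounded by $\Gamma$ for complex $|\delta|\le1/\Gamma$. Thus $\Phi_t$ is $\Gamma$-Lipschitz in the sup norm on a complex ball of radius $1/\Gamma$ around the base values.

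Since $\Gamma^T$ is again a bound of the form $\Gamma$, every composition of consecutive maps $\Phi_t$ is holomorphic and bounded by $\Gamma$ on such a ball. Cauchy's estimates then bound its derivatives of order at most three by $\Gamma$, as multilinear maps in the sup norm, on a ball of half the radius. This justifies all Taylor expansions below.

Whenever $U_{t-1}$ is within $O(\delta)$ of its base value, we have $\tau_k=\sigma_{t-1}(k)+O(\delta)$ and $\rho_k=c_0+O(\delta)$. For $\delta\le1/\Gamma$ and $t\ne m$, (EC.4) then implies (EC.5) with $K=K_t$. By induction, $U_t=\tilde U_t$ for $t\le L$.

In period $m$, line 2 also contributes if $g(S)=\tau_1-\rho_1$ is positive. Lower lines do not contribute, because $\sigma_L(2)\le c_0-1/\Gamma$. Adding the triangle between lines 1 and 2 and the horizontal axis gives $U_m=\tilde U_m+\mathcal E$, where
$$
\mathcal E(S)=\frac{b_1-b_2}{4}\cdot\frac{1+\delta b_1}{1+\delta b_2}\,\bigl(g(S)^+\bigr)^2. \tag{EC.7}
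$$

**Step 3: A weighted sum breaks the tie.** We claim that
$$
g(S)=\delta\Bigl(\sum_{k=1}^mw_kb_k-w_0\kappa\Bigr)+O(\delta^2), \tag{EC.8}
$$
where $w_0,\dots,w_m$ are positive rationals that depend only on $m$ and are computable in polynomial time.

For $t\le L$ and $\delta=0$, (EC.6) gives $\tilde U_t=\sum_k\sigma_t(k;c)b_k$, with
$$
\sigma_t(k;c)=\tfrac12(1+c)\,P\{\mathrm{Bin}(t,\bar\lambda(1-c)/2)\ge k\}.
$$
The probability is at most one and decreases in $c$. Hence $w_0=1-\partial_c\sigma_L(1;c_0)$ is at least $1/2$, and
$$
\sigma_L(1;c)-c=-w_0\delta\kappa+O(\delta^2).
$$

Let $Q_t$ be $\partial_\delta\tilde U_t$ at the base point. Differentiating (EC.6) for $t\le L$ gives $Q_0=0$ and
$$
Q_t(b_1,b_2,\dots)=(1-\pi)Q_{t-1}(b_1,b_2,\dots)+\pi Q_{t-1}(b_2,b_3,\dots)+\tfrac14\bar\lambda\,y_{t-1}^2,
$$
where
$$
y_t=\bigl(c_0-\sigma_t(1)\bigr)b_1+\sum_{k=1}^td_t(k)\,b_{k+1}.
$$
So $Q_L$ is a quadratic form in its first $L$ arguments. Its coefficients are nonnegative, and the coefficient $\alpha$ of the square of the first argument is positive. Therefore
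$$
\frac{Q_L(b_1,b_3,\dots)-Q_L(b_2,b_3,\dots)}{b_1-b_2}=\alpha(b_1+b_2)+\sum_{k=3}^m\alpha_kb_k,\qquad\alpha_k\ge0 .
$$

In period $m$ we thus have
$$
\tau_1=\sigma_L(1;c)+\delta\Bigl(\alpha(b_1+b_2)+\sum_{k=3}^m\alpha_kb_k\Bigr)+O(\delta^2),\qquad \rho_1=c-\delta y_L+O(\delta^2).
$$
Here $y_L=\sum_{k=2}^md_L(k-1)b_k$, and these coefficients are all positive. Subtracting proves (EC.8), with $w_1=\alpha$ and $w_k\ge d_L(k-1)$ for $k\ge2$.

**Step 4: Labels.** Let $Z$ be a common denominator of $w_1,\dots,w_m$. Put $W_k=Zw_k$ and $\Pi=\prod_{k=1}^mW_k$. Choose an integer
$$
H>\Bigl(\sum_{k=1}^mW_k\Bigr)\Bigl(\Pi\sum_{i=1}^mA_i+3m\Bigr).
$$
For $i=1,\dots,m$, pair $i$ consists of the labels $H^{m+1-i}$ and $H^{m+1-i}+\Pi A_i/W_i$. The other $3m$ labels are $0,\dots,3m-1$. Define the integers
$$
Y=\sum_{i=1}^mW_iH^{m+1-i}+\Pi A_0,\qquad e(S)=\sum_{k=1}^mW_kb_k-Y .
$$

Compare digits in base $H$; the choice of $H$ prevents carries. If $e(S)=0$, each of the $m$ pairs must appear among the top $m$ labels of $S$. Each then appears exactly once, with pair $i$ at rank $i$. The last digit says that the pairs represented by their larger label satisfy $\sum A_i=A_0$. Conversely, a Subset Sum solution gives a set with $e(S)=0$, obtained from the full stock by deleting one unit from each pair.

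Take $\kappa=(Y+u)/(Zw_0)$ for $u\in\{-\frac12,0,\frac12,1\}$. By (EC.7) and (EC.8),
$$
\mathcal E(S)=\frac{\delta^2(b_1-b_2)}{4Z^2}\bigl((e(S)-u)^+\bigr)^2+O(\delta^3). \tag{EC.9}
$$

**Step 5: Reading off the answer.** Since $\mathcal E=O(\delta^2)$, the induction of Step 2 resumes, and $U_t=\Phi_t(c,\delta,U_{t-1})$ for all $t>m$.

For these $t$, the derivative of $\Phi_t$ in $U$ at the base point is a Markov transition matrix. By (EC.6), it removes rank $k<K_t$ with probability $d_{t-1}(k-1)/2$. It removes rank $K_t$ with probability $(\sigma_{t-1}(K_t-1)-c_0)/2$. Each of these probabilities is at least $\gamma/4$, and nothing is removed with probability at least $1/2$.

Let $P(S)$ be the law of this chain after periods $T,\dots,m+1$, started from the full stock $S_0$. Taylor's theorem gives
$$
U_T(S_0)=\tilde U_T(S_0)+\sum_SP(S)\,\mathcal E(S)+O(\delta^3). \tag{EC.10}
$$
In the first $m$ periods, $K_t>2m$. Every set obtained by deleting one unit from each pair therefore has $P(S)\ge(\gamma/4)^m2^{-2m}$.

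Write $V(u)$ for $V_T(S_0)$ in the instance with parameter $u$, and form the third difference
$$
\Omega=V(-\tfrac12)-3V(0)+3V(\tfrac12)-V(1).
$$
The term $\frac14(1-c)^2\sum_i\lambda_i$ is quadratic in $u$ and cancels. The term $\delta\tilde U_T$ contributes $O(\delta^4)$, because the four costs are equally spaced at distance $O(\delta)$.

If $e(S)\ne0$, then on $[-\frac12,1]$ the function $((e(S)-u)^+)^2$ is either a quadratic or zero, so it also cancels. If $e(S)=0$, its third difference is $1/4$. By (EC.9) and (EC.10),
$$
\Omega=\frac{\delta^3}{16Z^2}\sum_{S:\,e(S)=0}P(S)\,\bigl(b_1(S)-b_2(S)\bigr)+O(\delta^4).
$$

Let $\zeta=(\gamma/16)^m/(16Z^2)$. Choose $\delta\le1/\Gamma$, with polynomially many bits, so that the error term is below $\zeta\delta^3/4$. Then $\Omega>3\zeta\delta^3/4$ if the Subset Sum instance has a solution, and $\Omega<\zeta\delta^3/4$ if it has none. Computing each of the four values within $\zeta\delta^3/64$ distinguishes these cases. ∎

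## EC.4. Proof of Theorem 7

Write $w_j=q_j(\phi-a_j)$ and $\tilde w_j=\tilde q_j(\phi-a_j)$.

**Running time.** Let $i$ and $j$ be in stock and in the same class, with $a_i\le a_j$. A policy for $x-e_j$ can be imitated from $x-e_i$ by selling a unit of $j$ in place of one unit of $i$. This loses at most $\tilde q_i(a_j-a_i)=\tilde w_i-\tilde w_j$. In a block's DP, selling $i$ is therefore always at least as good as selling $j$.

From any given inventory, each class can thus be sold in increasing order of $a_j$, and the state is the number of units sold from each class. A block has $O(\varepsilon^{-2}\log(1/\varepsilon))$ classes in case (a) and $O(\varepsilon^{-1}\log(2q_1/q_n))$ classes in case (b). At most $n$ blocks are nonempty, and each period requires at most $n+1$ evaluations of $H_{t-1}$. This gives the stated bounds.

**The blocks retain most of the value.** An optimal policy for (2) never sells at a negative reward. Each product is deleted under exactly one of the $k$ residues. For some residue, the remaining products therefore account for expected reward at least $(1-\varepsilon)V_T(x)$.

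Each block observes all virtual values. It can simulate the optimal policy and make the sales that concern its own products, earning $\tilde w_j\ge w_j/(1+\varepsilon)$ on each. Hence
$$
H_T(x)\ge\frac{1-\varepsilon}{1+\varepsilon}\,V_T(x). \tag{EC.11}
$$
This also holds in case (b), where nothing is deleted.

**Conflicts between blocks cost little.** Fix $t$, $x$ and $\phi$. Let
$$
G_\beta=\max\Bigl\{0,\max_{j\in\beta,\;x_j>0}\bigl[\tilde w_j-\Delta_jW^\beta_{t-1}(x)\bigr]\Bigr\},
$$
so that $H_t(x)=H_{t-1}(x)+\lambda_tE\sum_\beta G_\beta$. We claim that
$$
(1-\varepsilon)\sum_\beta G_\beta\le\max\Bigl\{0,\max_{j:x_j>0}\bigl[w_j-(1-\varepsilon)\Delta_jH_{t-1}(x)\bigr]\Bigr\}. \tag{EC.12}
$$

This is clear if every $G_\beta$ is zero. Otherwise, let $j$ attain the maximum in the highest block with $G_\beta>0$. Marginal values are nonnegative, so $0<\tilde w_j\le w_j$.

In case (a), a product $i$ that lies $d$ blocks lower has $\tilde q_i\le\varepsilon^d\tilde q_j$ and $a_i\ge a_j$. Its block therefore has $G_\beta\le\varepsilon^d\tilde w_j$. In case (b) there are no lower blocks. In both cases,
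$$
(1-\varepsilon)\sum_\beta G_\beta\le(1-\varepsilon)\bigl(\tilde w_j-\Delta_jH_{t-1}(x)\bigr)+\varepsilon\tilde w_j\le w_j-(1-\varepsilon)\Delta_jH_{t-1}(x).
$$
This proves (EC.12).

**Performance.** Let $P_t(x)$ be the expected profit of the algorithm, so that $P_0=H_0=0$. Suppose $P_{t-1}\ge(1-\varepsilon)H_{t-1}$ at every inventory. With the prices $p$ and the numbers $z_j$ of Step 4,
$$
P_t(x)\ge(1-\varepsilon)H_{t-1}(x)+\lambda_t\sum_j\alpha_{jt}(p)(p_j-z_j).
$$
By Lemma 1(a), the sum equals the expectation of the right side of (EC.12). Hence $P_t(x)\ge(1-\varepsilon)H_t(x)$. Together with (EC.11), this gives
$$
P_T(x)\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\,V_T(x)\ge(1-3\varepsilon)V_T(x).\qquad∎
$$
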